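# Dynamic Generalized Assignment with Spare Capacity and Bounded Weight Ratios: A Tight Triple-Logarithmic Bound on Offline Reassignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a team of robots that must keep all its tasks assigned, under capacity constraints, while tasks arrive and leave. We ask how many reassignments are unavoidable. We assume that the instance is always feasible, that it has at most $M$ tasks, and that each robot's weights lie within a fixed ratio. A robot may exceed its capacity by a fixed fraction $\varepsilon$ plus a constant number of tasks. When the updates are known in advance, we prove that the answer is $\Theta(\log\log\log M)$ per update, amortized. The lower bound holds for unit weights, fractional assignments and any constant capacity factor. For updates that are unknown but fixed in advance, we give a randomized local repair algorithm that loses a factor $O(\log d)$ in expectation, where $d\ge2$ bounds the number of robots able to serve a task. Combined with occasional calls to an exact solver, it also keeps the expected profit within $O(\varepsilon)$ per task of the optimum, for profits in $[0,1]$.

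## I. Introduction

The Generalized Assignment Problem (GAP) asks for an allocation of tasks to agents with knapsack constraints. Testa and Notarstefano [1] solve it exactly over a peer-to-peer network by branch-and-price. In their experiments tasks keep appearing and being completed, and each arrival triggers a new optimization of the whole problem. They leave open how to avoid this.

The obstacle is not only computational. One new task can force almost every other task to change robot. The basic question is therefore how much of the allocation has to change when robots have some spare capacity.

### A. Related Work

In multi-robot systems, changing task sets are often handled by auctions with partial replanning [2], [3]. Worst-case bounds on reassignments come mostly from load balancing. For unit weights, a constant capacity factor and $O(\log M)$ amortized reassignments are obtained in [4]. For arbitrary weights, both quantities are logarithmic in [5]. Stronger results hold when tasks never leave [6], [7].

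With departures and unrestricted weights, it is shown in [7] that capacity factor $\alpha$ can force $M^{\Omega(1/\alpha)}$ reassignments per update, even offline. In response, [8] compares online algorithms with the best offline schedule and obtains the ratio $O(\varepsilon^{-1}\log(d/\varepsilon))$ for fractional solutions. This leaves the offline cost itself undetermined.

The closest results concern dynamic edge orientation [9], where weights are unit and each task can be served by exactly two agents. The logarithmic bound of [9] was recently broken in [10]. It was then reduced to $O(\log\log n)$ in [11] and to an iterated-logarithmic bound in [12]. A superconstant lower bound is proved in [13].

### B. Contributions

We determine the offline amortized cost when each robot's weights lie within a ratio $\rho$, with no restriction on how many robots can serve a task.

1. For fixed $\rho$ and $\varepsilon$, capacity factor $1+\varepsilon$ plus a constant number of tasks allows $O(\log\log\log M)$ reassignments per update. To our knowledge, no sublogarithmic bound in this generality has been published, even for unit weights and a large constant capacity factor.
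2. The bound is tight for every constant capacity factor. Hence iterated-logarithmic bounds do not extend from orientation to assignment. The dependence $\rho^{\Theta(1/\varepsilon)}$ of our constant on $\rho$ is also necessary.
3. An online algorithm attains the upper bound up to a factor $O(\log d)$ in expectation. It can be combined with the solver of [1] to retain near-optimal profit.

We do not know whether the factor $\log d$ is necessary. When $d$ is polynomial in $M$, our online bound does not improve the reassignment count of [4].

The main new tool is a way of moving dual prices in time, which turns inequalities over time intervals into inequalities at single instants. The online part builds on known ideas. Its fractional rule is a form of the fixed-share update [14], with the competitive ratio of [8]. Its rounding uses resampling [15] in several stages, in the spirit of [16].

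Section II describes the setup. Section III presents the algorithm and the upper bound, and Section IV the lower bounds. Section V deals with profits. The two main proofs are in the appendices.

*Notation.* We write $[n]=\{1,\dots,n\}$, $a^+=\max\{a,0\}$ and $\Lambda(n)=\log_2\log_2\log_2(n+16)$. The vector $e_i$ is the $i$-th unit vector. For a nonnegative function $\nu$, its sum over a set $A$ is $\nu(A)$ and its total sum is $|\nu|$.

## II. Dynamic Setup and Preliminaries

There are $N$ robots with fixed capacities $g_i$. Task $m$ has a list $E_m$ of at most $d$ robots able to serve it, and a weight $w_{im}$ for each $i\in E_m$. The set of tasks present at time $t\in\{0,\dots,T\}$ is $\mathcal M^t$. It is obtained from $\mathcal M^{t-1}$ by one *update*, which adds a new task or removes a task. The sequence is arbitrary, but does not depend on the random choices of the algorithm.

A *fractional assignment* gives each present task a probability vector $x_m=(x_{im})_{i\in E_m}$ of *shares*. It is *integer* if all shares are $0$ or $1$. The *load* of robot $i$ is $\sum_m w_{im}x_{im}$. An integer assignment is *feasible* if no load exceeds its capacity.

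**Assumption II.1 (Weight Ratio).** After each robot's constraint is rescaled, $1\le w_{im}\le\rho$ and $g_i\ge1$. □

**Assumption II.2 (Feasibility).** Each $\mathcal M^t$ has at most $M$ tasks and admits a feasible assignment. A feasible assignment $x^0$ of $\mathcal M^0$ is given. □

No relation is required between the weights of different robots. The benchmark Models A–C used in [1] have $\rho=2.5$.

A *schedule* is a sequence of assignments, one for each time. Its *movement* is

$$\sum_{t=1}^T\ \sum_{m\in\mathcal M^{t-1}\cap\mathcal M^t}\tfrac12\|x^t_m-x^{t-1}_m\|_1 .$$

For an integer schedule this is the number of reassignments.

## III. Local Repair Method

Fix a small accuracy $\eta\le 1/100$ and set

$$\alpha_0=(1+\eta)^2\,\frac{1+26\eta}{1-26\eta},\qquad \beta=\alpha_0\,\frac{1+2\eta}{1-3\eta}.$$

The shares of a task are stored by one robot on its list. Let $\tilde x_{jm}=(1-\eta)x_{jm}+\eta/|E_m|$ for $j\in E_m$. An overloaded robot gives back a small part of each share it holds, and the task spreads that part according to $\tilde x_m$.

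> **Algorithm 1: Local Repair**
>
> **Initialization:** $x=x^0$.
>
> **Evolution:** for each update,
>
> 1. Drop the departing task, or give the new task to any robot on its list.
> 2. While some robot $i$ has load above $\beta g_i$, every task with $x_{im}>0$ sets
> $$a_m=\eta\, w_{im}x_{im}/\rho,\qquad x_m\leftarrow x_m+a_m(\tilde x_m-e_i).$$
> 3. Update the integer assignment by the online rounding of Lemma A.7.

**Theorem III.1.** *There is an absolute constant $c$ with the following property. Let Assumptions II.1 and II.2 hold, let $\varepsilon\in(0,1/2]$, and put*

$$b=c\rho\,\varepsilon^{-1}\ln(\rho/\varepsilon),\qquad \Gamma=\rho^{c/\varepsilon}\varepsilon^{-c},\qquad n=\min\{M,T\}.$$

*(i) There is an integer schedule starting from $x^0$ with loads at most $(1+\varepsilon)g_i+b$ and at most $\Gamma\Lambda(n)T$ reassignments.*

*(ii) Algorithm 1, with $\eta$ a suitable constant multiple of $\varepsilon$, maintains the same load bounds online. It completes every update almost surely, and makes at most $\Gamma\Lambda(n)T\log_2(2d)$ reassignments in expectation.* □

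The proof is in Appendix A. Neither $b$ nor $\Gamma$ depends on $N$, $M$ or $d$. There is also no start-up term. From any feasible assignment, $T$ updates can be absorbed with $O(T\Lambda(T))$ reassignments, however large the instance is.

**Remark III.2.** Each repair involves one robot, the tasks with a share on it, and the robots on their lists. No GAP is solved after initialization. We assume that an update is completed before the next one starts, and that the rounding checks are executed one at a time. The theorem counts reassignments, not communication rounds. □

## IV. Lower Bounds

**Theorem IV.1.** *There is an absolute constant $c'>0$ with the following property. For every $\alpha\ge1$ and all sufficiently large $M$, there is a nonempty update sequence with unit weights that satisfies Assumptions II.1 and II.2 and starts and ends with no tasks. On this sequence, every fractional schedule with loads at most $\alpha g_i$ has movement at least*

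$$c'\,\frac{\Lambda(M)}{\log_2(2\alpha)}\,T .$$

*The lists have size $O(\Lambda(M))$.* □

The proof is in Appendix B. The sequence can be repeated indefinitely. Since $g_i\ge1$, the choice $\alpha=1+\varepsilon+b$ shows that Theorem III.1(i) is tight for fixed $\rho$ and $\varepsilon$. For lists of this size, Algorithm 1 is optimal up to a factor $O(\log\Lambda(M))$.

The dependence on $\rho$ is also unavoidable.

**Proposition IV.2.** *Let $\rho\ge2$ be an integer, $0<\varepsilon\le1/12$ and $b\ge0$. There are arbitrarily long sequences with $d=2$, satisfying both assumptions, on which loads at most $(1+\varepsilon)g_i+b$ force movement at least $\frac14\rho^{1/(8\varepsilon)-3}\,T$.*

*Proof.* Let $L\ge1$ be the largest integer with $2\varepsilon(2L+1)\le1/2$, and let $B\ge b/\varepsilon$ be a positive integer. Robots $k=0,\dots,2L$ have capacities $g_k=B\rho^{\min\{k,2L-k\}}$, so their loads are at most $(1+2\varepsilon)g_k$.

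Group $k\in[2L]$ consists of $\min\{g_{k-1},g_k\}$ tasks with list $\{k-1,k\}$. They have weight $1$ on the smaller robot and $\rho$ on the larger, so the group exactly fills either robot. In addition, $B$ unit tasks are restricted alternately to robot $0$ and to robot $2L$. A switch consists of $B$ departures followed by $B$ arrivals. All these instances are feasible.

Let $f_k$ be the fraction of group $k$ on robot $k$. The load bounds give $f_{k+1}\ge f_k-2\varepsilon$. With the extra tasks on robot $0$ we have $f_1\ge1-2\varepsilon$, hence $f_L\ge1-2\varepsilon L$. With them on robot $2L$ we have $f_{2L}\le2\varepsilon$, hence $f_L\le2\varepsilon(L+1)$. Each switch therefore moves at least half of the $B\rho^{L-1}$ tasks of group $L$. ∎

## V. Dynamic Assignment with Profits

Suppose that serving task $m$ with robot $i$ earns $p_{im}\in[0,1]$, as with the time-discounted rewards of [1]. Let $J^t$ be the optimal profit at time $t$ for the capacities $g_i$, and let $\Gamma'=\Gamma\Lambda(M)\log_2(2d)$.

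The robots work in epochs, the first starting at time $0$. At the first time $s$ of an epoch they solve the GAP exactly for the capacities $\hat g_i=(1+\varepsilon)g_i+b$, for example with the method of [1]. They handle the next $T_s=\lfloor\varepsilon|\mathcal M^s|/\Gamma'\rfloor$ updates by Algorithm 1 with capacities $\hat g_i$. The following update opens a new epoch.

**Corollary V.1.** *Under the hypotheses of Theorem III.1, this strategy has loads at most $(1+3\varepsilon)g_i+3b$ and makes $O(\Gamma'/\varepsilon)$ expected reassignments per update, amortized. At every time $t$ its expected profit is at least $J^t-8\varepsilon|\mathcal M^t|$.*

*Proof.* The loads are at most $(1+\varepsilon)\hat g_i+b$. The exact solution that follows an epoch moves at most $|\mathcal M^s|+T_s+1\le(\Gamma'/\varepsilon+1)(T_s+1)$ tasks. Together with Theorem III.1(ii), this bounds the reassignments.

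Let $t$ belong to the epoch starting at $s$. Apply Theorem III.1(i) backwards in time, from an optimal assignment at time $t$. This gives an assignment of $\mathcal M^s$ within the capacities $\hat g_i$ whose profit is at least $J^t-(\Gamma'+1)T_s$. The epoch therefore starts with at least this profit. By Theorem III.1(ii), it loses at most another $(\Gamma'+1)T_s$ in expectation. Finally, $2(\Gamma'+1)T_s\le4\varepsilon|\mathcal M^s|\le8\varepsilon|\mathcal M^t|$. ∎

## VI. Conclusion

With bounded weight ratios and some spare capacity, a dynamic GAP requires $\Theta(\log\log\log M)$ amortized reassignments per update offline, in the worst case. A local online rule comes within $O(\log d)$ of this bound, and infrequent global optimization suffices to preserve the profit. It remains open whether the factor $\log d$ can be removed, and whether the online guarantee extends to updates that react to the integer assignment.

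## Appendix A. Proof of Theorem III.1

### A. Preliminary Lemmas on Moving Prices in Time

In the dual problem each robot charges a time-varying price. A task that switches robots optimally pays, on any interval, at most one unit more than it would pay on any fixed robot of its list. Feasibility, however, only gives inequalities at single instants. The next three lemmas connect these two facts.

A *record* on $[n]$ is a nonnegative function whose domain is a nonempty interval of $[n]$. We write $\nu\preceq\lambda$ on an interval $A$ if

$$\nu(A')\le\lambda(A')+1\quad\text{for every interval }A'\subseteq A.$$

A *$(\kappa,R)$-scheme* is a pair of maps $D,U$, each sending a record to a record with the same domain, such that

$$|D\nu|\ge(1-\kappa)|\nu|-R,\qquad |U\lambda|\le(1+\kappa)|\lambda|+R .$$

We will apply $D$ to tasks and $U$ to robots. Let $A=\operatorname{dom}\nu\cap\operatorname{dom}\lambda$ and $t\in A$. A scheme has

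- *type 1* if $D\nu(t)\le U\lambda(t)$ whenever $\nu\preceq\lambda$ on $A\cap[t]$;
- *type 2* if $D\nu(t)\le U\lambda(t)$ whenever $\nu\preceq\lambda$ on $A$;
- *type 3* if $D\nu(t)\le U\lambda(t)$ whenever $\nu\preceq\lambda$ on $A$ and $\operatorname{dom}\lambda=[n]$.

Type 1 costs one logarithm, and each weakening of the type allows an exponentially longer horizon. This accounts for the three logarithms.

**Lemma A.1.** *On $[n]$ there is an $(\eta,\,1+\eta^{-1}\ln(n/\eta))$-scheme of type 1.*

*Proof.* Let $y_0=\eta^{-1}\ln(n/\eta)$. Define $f(y)=e^{\eta y}/n$ for $y\le y_0$, and $f(y)=\eta^{-1}+y-y_0$ otherwise. Then $0\le f'\le\min\{1,\eta f\}$. Hence $f(y+1)\le e^\eta f(y)$, and $y-f(y)$ is nondecreasing, 1-Lipschitz and at most $y_0$.

Pass a record $\mu$ through a buffer. At each time of its domain, set $y_t=q_{t-1}+\mu(t)$, release $f(y_t)$, and keep $q_t=y_t-f(y_t)$. For $U$, start the buffer at $y_0$ and output the releases. For $D$, start it at $-1$ and output $e^{-\eta}$ times the releases.

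Both buffers stay at most $y_0$. Since $q_t\ge\min\{q_{t-1},0\}-1/n$, the buffer of $U$ stays at least $-1$. The two sum bounds follow by telescoping.

Just before the first time of $A$, one of the buffers has its initial value, so $q^\nu\le q^\lambda$. Set $r=0$ at that time, and then $r_t=(r_{t-1}+\nu(t)-\lambda(t))^+$. By induction, $y_t^\nu\le y_t^\lambda+r_t$ and $q_t^\nu\le q_t^\lambda+r_t$. If $\nu\preceq\lambda$ on $A\cap[t]$, then $r_t\le1$, and so $e^{-\eta}f(y^\nu_t)\le f(y^\lambda_t)$. ∎

**Lemma A.2.** *Let $j\in\{1,2\}$ and $\kappa\le1$. A $(\kappa,R)$-scheme of type $j$ on $[h]$ yields a $(\kappa+12\eta,\ O(R/\eta+1/\eta^2))$-scheme of type $j+1$ on $[2^h]$.*

*Proof.* Put $k=R+1+1/\eta$ and $K=k/\eta$. Consider the complete binary tree with leaves $[2^h]$, and identify each node with its interval of leaves. Non-root nodes have depths in $[h]$.

*Construction.* For a task record $\nu$, let $\mu=\nu$ and $H=K+1$. For a robot record $\lambda$, obtain $\lambda'$ by adding $2K$ at each of the two endpoints of its domain, and let $\mu=\lambda'$ and $H=K$. In both cases extend $\mu$ by zero.

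A node $v$ is *heavy* if $\mu(v)\ge H$. A heavy node is a *tip* if it has no heavy child, and a *fork* if it has two. Tips are disjoint, so there are at most $2|\mu|/K$ tips and forks together. Partition the heavy non-root nodes into *chains*, the maximal downward paths in which only the last node may be a fork. Each chain ends at a tip or a fork.

For a leaf $t$ let $\psi(t)=(\mu(t)-H)^+$. For an internal node $v$ whose children have masses $a,a'$, let

$$\psi(v)=\min\{a,H\}+\min\{a',H\}-\min\{a+a',H\}=\big(\min\{a,H\}+\min\{a',H\}-H\big)^+ .$$

These values telescope to $\sum_v\psi(v)=(|\mu|-H)^+$. They vanish at nodes that are not heavy. If $v$ has exactly one heavy child, $\psi(v)$ is the mass of the other child.

The output record is the sum of three kinds of deposits.

1. Each leaf $t$ deposits $\psi(t)$ at time $t$.
2. Each internal node $v$ makes a deposit at the first time of its right child. The amount is $(\psi(v)-k-1)^+$ for a task and $(\psi(v)-k)^+$ for a robot.
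3. Each chain has a *left record*, defined on its nodes $v$ with $\min v$ in the domain of the original record, and indexed by depth. Let $L_v$ be the left sibling of $v$, or $\emptyset$ if there is none. The entry at $v$ is $\min\{\mu(L_v),k-1\}$ for a task. For a robot it is $\min\{\mu(L_v),k\}$, except that the first entry is $k$. Apply the given map $D$ or $U$, respectively, and deposit its output for $v$ at time $\min v$. Treat the *right record* symmetrically, with right siblings and $\max v$.

Empty records are skipped. The nodes of a record are consecutive, because $\min v$ and $\max v$ are monotone along a chain. There are at most $4|\mu|/K$ records. All nonzero deposits lie in the domain. For kind 2 this holds because both children then have positive mass.

*Sum for a robot.* Any entry other than the first of its record belongs to a node $v$ whose parent $v'$ has exactly one heavy child. Such entries at $v$ sum to at most $\min\{\psi(v'),k\}$. Hence the deposits of kinds 1 and 2, together with all entries, sum to at most $|\mu|+4k|\mu|/K$. The output therefore has sum at most

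$$(1+\kappa)|\mu|+(2k+R)\,4|\mu|/K\le(1+\kappa+12\eta)(|\lambda|+4K).$$

*Sum for a task.* At an internal tip or a fork, the deposit of kind 2 falls short of $\psi$ by at most $k+1$. These losses total at most $4\eta|\nu|$.

Now let $v'$ have exactly one heavy child $v$, with $\psi(v')=a>0$. Both $v$ and its sibling meet the domain, so $v$ belongs to the record on the sibling's side. This entry and the deposit of $v'$ sum to

$$\min\{a,k-1\}+(a-k-1)^+\ge(1-2\eta)a .$$

Thus the deposits of kinds 1 and 2, together with all entries, sum to at least $(1-6\eta)|\nu|-K-1$. The given scheme loses a fraction $\kappa$, plus $R$ per record. The output has sum at least $(1-\kappa-10\eta)|\nu|-K-1$.

*Comparison of kinds 1 and 2.* Let $J=\operatorname{dom}\lambda$ and suppose that $\nu\preceq\lambda$ on $A$. A node $v$ that meets $J$ either lies in $J$ or contains an endpoint of $J$. In both cases

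$$\min\{\nu(v),K+1\}\le\min\{\lambda'(v),K\}+1. \tag{1}$$

Fix $t\in A$. The robot's deposit of kind 1 covers the task's, since $\nu(t)\le\lambda(t)+1$. At most one internal node makes a deposit of kind 2 at $t$. If $t>\min J$, both its children meet $J$. Then (1) gives $\psi_\nu\le\psi_{\lambda'}+1$, and the robot's deposit again covers the task's. If $t=\min J$, the task's deposit of kind 2 is at most $K$. The robot's deposit of kind 1 is then at least $\lambda(t)+K$, which covers both task deposits.

*Comparison of kind 3.* By symmetry it suffices to treat left records. Let $v$ belong to a left record of the task, with $\min v=t\in J$. By (1), $v$ is heavy for the robot, so it belongs to a left record of the robot.

We claim that the task's record is $\preceq$ the robot's on any path of nodes common to both. Call a node *saturated* if the robot's entry there equals $k$. At such a node the task's entry is smaller by at least $1$.

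An unsaturated node $u$ is not first in the robot's record. Its parent $u'$ is therefore in that record, and $L_u=[\min u',\min u)\subseteq J$. Along a run of consecutive unsaturated nodes, these sets concatenate to an interval of $J$. So on such a run the task's entries exceed the robot's by at most $1$ in total. In any subpath, the number of maximal unsaturated runs is at most one more than the number of saturated nodes. This proves the claim.

At common depths up to that of $v$, both records consist of ancestors of $v$. If the given scheme has type 1, the claim therefore yields the required inequality at $v$. The new scheme then has type 2.

Suppose instead that the given scheme has type 2 and $J=[2^h]$. By (1), every node that is heavy for the task is heavy for the robot. The robot's chain stops at its first fork, so the two chains cannot separate while both continue. The records thus have the same nodes at all common depths, and the claim again yields the inequality. The new scheme has type 3. ∎

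The next lemma collects the additive loss at time $0$.

**Lemma A.3.** *Let $n=2^{2^h}$ with $h\ge1$. There are $K_0=O(\eta^{-4}\ln(h/\eta))$ and maps $\hat D,\hat U$, with nonnegative outputs defined on the domain of the input and at time $0$, such that the following holds. For every record $\nu$ on $[n]$ and every record $\lambda$ with domain $[n]$:*

*(a) $|\hat D\nu|\ge(1-26\eta)|\nu|$ and $|\hat U\lambda|\le(1+26\eta)|\lambda|$;*

*(b) $\hat D\nu(0)=\min\{|\nu|,K_0\}$ and $\hat U\lambda(0)=\min\{|\lambda|,K_0\}$;*

*(c) if $\nu\preceq\lambda$ on $\operatorname{dom}\nu$, then $\hat D\nu\le\hat U\lambda$ on $\operatorname{dom}\nu$.*

*Proof.* Lemma A.1 and two applications of Lemma A.2 give a $(25\eta,R)$-scheme $D,U$ of type 3 on $[n]$, with $R=O(\eta^{-3}\ln(h/\eta))$. Put $K_0=(R+1)/\eta$ and define the values at time $0$ by (b).

Let $\nu^-$ be $\nu$ with its earliest $K_0+1$ units removed, and let $\lambda^-$ be $\lambda$ with its earliest $K_0$ units removed. At positive times output $D\nu^-$ and $U\lambda^-$, or zero if nothing remains. Property (a) follows from $R+1=\eta K_0$.

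For an interval $[s,t]\subseteq\operatorname{dom}\nu$ we have

$$\nu^-[s,t]=\min\{\nu[s,t],(\nu[1,t]-K_0-1)^+\},\qquad \lambda^-[s,t]=\min\{\lambda[s,t],(\lambda[1,t]-K_0)^+\}.$$

So $\nu\preceq\lambda$ implies $\nu^-\preceq\lambda^-$. It also implies that $\nu^-=0$ whenever $\lambda^-=0$. This gives (c). ∎

### B. Preliminary Lemmas on Schedules

**Lemma A.4.** *Under Assumptions II.1 and II.2, there is a fractional schedule starting from $x^0$ with loads at most $\alpha_0g_i$ and movement $O\big(\rho^{1/\eta}\eta^{-4}(\Lambda(T)+\ln\eta^{-1})\,T\big)$.*

*Proof.* Repeat the last instance until the horizon equals $2^{2^h}$, with $h\ge1$ minimal. Let $\gamma=1+\eta$ and $a_0=\lceil\log_\gamma\rho\rceil$. Round each weight up to a power $\hat w_{im}=\gamma^a$ with $0\le a\le a_0$. All instances are then feasible for the capacities $\gamma g_i$.

Minimizing movement subject to rounded loads at most $\alpha_0g_i$ is a linear program. Give these constraints multipliers $\lambda_i(t)\ge0$ for $t\ge1$. Let $F_m(t)$ be the least cost up to time $t$ of an integer trajectory of task $m$ that pays $1$ per switch and $\hat w_{im}\lambda_i(s)$ for being on robot $i$ at time $s$. A task of $\mathcal M^0$ starts from its robot in $x^0$. The increments of $F_m$ form a record $\nu_m$ on the positive times at which $m$ is present. Tasks with no such time are ignored.

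By linear programming duality, it suffices to bound

$$\sum_m|\nu_m|-\alpha_0\sum_ig_i|\lambda_i| \tag{2}$$

uniformly in $\lambda$.

A task can switch to a robot and stay there, so $\nu_m\preceq\hat w_{im}\lambda_i$ for every $i\in E_m$. If $x^0$ assigns $m$ to $i$, then also $|\nu_m|\le\hat w_{im}|\lambda_i|$.

The maps $\hat D,\hat U$ are not homogeneous, so we average them over scales. With $L=\lfloor a_0/\eta\rfloor+1$, define

$$\sigma_m=\frac1L\sum_{j=0}^{L-1}\gamma^j\hat D(\gamma^{-j}\nu_m),\qquad \pi_i=\frac1L\sum_{j=-a_0}^{L-1}\gamma^j\hat U(\gamma^{-j}\lambda_i).$$

If $\hat w_{im}=\gamma^a$ and $j\ge0$, then $\gamma^{-j}\nu_m\preceq\gamma^{-(j-a)}\lambda_i$. Lemma A.3(c) compares term $j$ of $\sigma_m$ with term $j-a$ of $\pi_i$, and gives

$$\sigma_m(t)\le\hat w_{im}\pi_i(t)\qquad\text{for }t\ge1,\ m\in\mathcal M^t,\ i\in E_m .$$

By Lemma A.3(b), this also holds at $t=0$ when $x^0$ assigns $m$ to $i$. Summing along a feasible assignment at each time, we obtain

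$$\sum_{m\in\mathcal M^t}\sigma_m(t)\le\gamma\sum_ig_i\pi_i(t)\qquad\text{for all }t\ge0 .$$

At most $T$ tasks lie outside $\mathcal M^0$. Each has $\sigma_m(0)\le\gamma^{L-1}K_0\le e\rho^{1/\eta}K_0$. Summing over $t$, and using Lemma A.3(a) and $(L+a_0)/L\le\gamma$, we get

$$(1-26\eta)\sum_m|\nu_m|\le\gamma^2(1+26\eta)\sum_ig_i|\lambda_i|+e\rho^{1/\eta}K_0T .$$

Hence (2) is $O(\rho^{1/\eta}K_0T)$. ∎

**Lemma A.5.** *Suppose that some fractional schedule $y$ starts from $x^0$, has loads at most $\alpha_0g_i$, and has movement $V^\star$. Then step 2 of Algorithm 1 always terminates, and $x$ has movement at most $\eta^{-1}\ln(d/\eta)(V^\star+T)$.*

*Proof.* Consider the potential

$$\Phi=\sum_m\sum_{j\in E_m}y_{jm}\ln\frac{1-\eta+\eta/|E_m|}{\tilde x_{jm}} .$$

Each logarithm lies in $[0,\ln(d/\eta)]$. Initially $\Phi=0$, since $x^0$ is integer. Updates and changes of $y$ raise $\Phi$ by at most $(V^\star+T)\ln(d/\eta)$ in total.

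Consider a repair at robot $i$. For a task $m$, put $\omega=\eta w_{im}/\rho\le\eta$ and $u=(1-\eta)a_m\le\omega\tilde x_{im}$. Each $\tilde x_{jm}$ with $j\ne i$ is multiplied by $1+u$, and $\tilde x_{im}$ is multiplied by at least $(1+u)(1-\omega)$. The task's contribution to $\Phi$ thus changes by at most

$$-\ln(1+u)-y_{im}\ln(1-\omega)\le-(1-2\eta)\,\omega x_{im}+(1+2\eta)\,\omega y_{im}.$$

The load of $i$ exceeds $\beta g_i$ under $x$ and is at most $\alpha_0g_i$ under $y$. So $\Phi$ drops by at least $\eta\sum_ma_m$. The repair causes movement at most $\sum_ma_m$, and this sum is at least $\eta/\rho$. Both claims follow from $\Phi\ge0$. ∎

In the last two lemmas, $x$ is a fixed fractional schedule that is revealed online. It has an integer start, weights in $[1,\rho]$, and at most $d$ nonzero shares per task at each time. Its loads are at most $G_i$, where $G_i\ge1$, and its movement is $V$. At most $T$ tasks arrive, possibly several at once.

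**Lemma A.6.** *For $0<\delta\le1/10$, the schedule $x$ can be rounded online to an integer schedule with the same start, loads at most $(1+4\delta)G_i+O(\rho\delta^{-1}\ln(\rho d/\delta))$, and expected movement at most $(1+6\delta)V+3\delta T$.*

*Proof.* *Slots.* Each task has $Q=\lceil2d/\delta\rceil$ slots, each naming a robot. At time $0$ all of them name its initial robot. Let $n_i$ count the slots naming $i$, and put $z_i=(1+\delta)Qx_{im}$.

At each time, clear slots naming $i$ while $n_i>z_i$. Then fill each empty slot, including those of new tasks, with a robot $j$ satisfying $n_j+2\le z_j$. Such a robot exists because $\sum_j(z_j-n_j)\ge\delta Q\ge2d$, and at most $d$ terms are nonzero.

When a count drops from $r$ to $r-1$ we have $z_i<r$. When that count last rose to $r$, or at time $0$ if it never did, we had $z_i\ge r+1$. The total number $S$ of clearings is therefore at most the total decrease of the values $z_i$. Thus $S\le(1+\delta)QV$.

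*Seeds.* Each task holds a uniformly random slot, its *seed*, and is served by the robot named there. Split the clearings of a task into consecutive groups of $\lceil Q/\delta\rceil$, and draw a new seed after each complete group.

Put $\bar G_i=(1+\delta)G_i$ and $q=\delta^4/(4\rho Q^3)$. After the slots are updated, enqueue every robot named by a task that is new or had a clearing. Check the queued robots in order. Robot $i$ *fails* if its load exceeds

$$(1+2\delta)\bar G_i+(\rho/\delta)\ln(1/q).$$

In that case, every task with a slot naming $i$ redraws its seed and enqueues all robots it names. There are at most $Q\bar G_i$ such tasks. Once the queue is empty, all loads satisfy the stated bound.

*Failures.* With independent uniform seeds, the load of $i$ is a sum of independent variables in $[0,\rho]$, with mean at most $\bar G_i$. The exponential moment with parameter $\delta/\rho$ bounds the failure probability by $q\,e^{-\delta^2\bar G_i/\rho}$.

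Fix a possible sequence $\tau$ of check outcomes. Let $F$ be its number of failures, and let $Z$ be the sum of $\bar G_i$ over these failures. The sequence determines which robot is checked at each step, and which draw each task is then using. Distinct failures examine disjoint sets of draws. Hence $\Pr(\tau)\le q^Fe^{-\delta^2Z/\rho}$.

The sequence has at most $d(S+T)+dQZ$ checks. Its probability under independent coins that fail with probability $q$ is therefore

$$P^*(\tau)\ge q^Fe^{-2qd(S+T+QZ)}.$$

Since $2qdQ\le\delta^2/(2\rho)$, it follows that

$$\Pr(\tau)\,e^{\delta^2Z/(2\rho)}\le P^*(\tau)\,e^{2qd(S+T)} .$$

Sum this over the executions truncated after a given number of checks. These form a prefix-free set, so their values of $P^*$ sum to at most $1$. Jensen's inequality and monotone convergence give $\mathbb EZ\le4\rho qd(S+T)/\delta^2$. Thus the process terminates almost surely. The expected number of redraws caused by failures is at most $Q\,\mathbb EZ\le\delta^2(S+T)/Q$.

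*Movement.* A task moves only when its seed is redrawn or its seed slot is cleared. Completed groups cause at most $\delta S/Q$ redraws. The first seeds of the groups are hit by at most $S/Q$ clearings in expectation. A seed drawn after a failure is uniform given the past, so it is hit by at most $2/\delta$ clearings of its group in expectation. The total is at most $(1+\delta)S/Q+(1+2/\delta)\delta^2(S+T)/Q$, which gives the claim. ∎

**Lemma A.7.** *The schedule $x$ can be rounded online to an integer schedule with the same start, loads at most $(1+O(\eta))G_i+O(\rho\eta^{-1}\ln(\rho/\eta))$, and expected movement $O(V+T)$.*

*Proof.* Suppose that $d>\eta^{-8}$, and put $k=\lceil\sqrt d\,\rceil$ and $\delta=d^{-1/8}$. Replace each task by $k$ copies, multiply the load bounds by $k$, apply Lemma A.6, and average the copies. The resulting schedule has at most $k$ nonzero shares per task. Its loads are at most $(1+4\delta)G_i+O(\delta\rho\ln(2\rho))$, and its expected movement is at most $(1+6\delta)V+3\delta T$.

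Repeat with $k$ in place of $d$, using independent randomness at each stage, until $d\le\eta^{-8}$. The successive values of $\delta$ at least double and stay below $\eta$, so their sum is at most $2\eta$. Finally apply Lemma A.6 with $\delta=\eta$. ∎

### C. Proof of Theorem III.1

Cut the updates into blocks of length $n=\min\{M,T\}$, the last possibly shorter. Apply Lemma A.4 to each block. Start the first block from $x^0$, and each later block from a feasible assignment. There are at most $T/M$ changes of block, and each adds movement at most $M$. We obtain a fractional schedule with loads at most $\alpha_0g_i$ and movement

$$V^\star=O\big(\rho^{1/\eta}\eta^{-5}\Lambda(n)\,T\big).$$

For (i), round this schedule by Lemma A.7 and choose an outcome whose movement is at most the expectation. For (ii), use it as $y$ in Lemma A.5, and apply Lemma A.7 to the shares computed by Algorithm 1. Since $\alpha_0$ and $\beta$ are $1+O(\eta)$, it suffices to take $\eta$ to be a small constant multiple of $\varepsilon$. ∎

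## Appendix B. Proof of Theorem IV.1

### A. Preliminary Lemmas

All weights are $1$. We first consider a model in which task–robot pairs become usable only at prescribed times. We then remove this feature in two steps, each of which increases the size exponentially.

An *instance with releases* has times $0,\dots,h$, with no task present at time $0$ or $h$. Each task is present during an interval, and several tasks may arrive or leave at once. Each pair $(m,i)$ with $i\in E_m$ has a *release time* in $[h]$. At each time there is a feasible *reference assignment* that uses only released pairs.

A *$\delta$-schedule* is a fractional schedule in which every unreleased pair has share at most $\delta$, and the released pairs put load at most $\alpha g_i$ on each robot $i$. Fix an integer $K\ge2$. An instance is *$\delta$-hard* if every $\delta$-schedule has movement at least $(K-1)/2$ times the number of tasks. Put $C=\lceil32\alpha\rceil+1$ and $n=C^K$.

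The first instance moves tasks through levels of geometrically growing size, as in the logarithmic method [17].

**Lemma B.1.** *There is a $\frac1{8K}$-hard instance with $n$ tasks and $K$ robots, each of capacity at most $n$.*

*Proof.* Robot $k\in[K]$ has capacity $C^k$ and is on every list. Task $m\in[n]$ is present at times $m,\dots,m+n-1$, and $h=2n$. A task is in stage $1$ at ages in $[0,C)$, and in stage $k\ge2$ at ages in $[C^{k-1},C^k)$. The pair $(m,k)$ is released when $m$ enters stage $k$. The reference assignment puts the tasks in stage $k$ on robot $k$.

For $k\ge2$ there are $n(C-1)C^{k-1}$ task–time pairs in stage $k$. Their total share on robots below $k$ is at most $2n\cdot2\alpha C^{k-1}$, an average of at most $1/8$. In every stage $k$, the share on robots above $k$ is at most $1/8$. So the average share on robot $k$ during stage $k$ is at least $3/4$.

Choose a uniformly random task, and a uniformly random time $t_k$ in each of its stages. Its movement between $t_k$ and $t_{k+1}$ is at least $x^{t_k}_{km}+x^{t_{k+1}}_{k+1,m}-1$. This has expectation at least $1/2$. Summing over $k$ proves the lemma. ∎

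Both remaining steps run many copies $z$ of an instance. Each copy has a *clock*, initially $0$. Task $(m,z)$ is present exactly when $m$ is present at the clock value of $z$. A time step of the new instance advances some equal clocks by one. Let $\tau(z,s)$ be the step at which the clock of $z$ reaches $s$.

Given a schedule of the new instance, define its *average* as follows. At time $s$, task $m$ receives the mean over $z$ of the shares of $(m,z)$ at step $\tau(z,s)$. By the triangle inequality, averaging does not increase the movement per task.

**Lemma B.2.** *From a $\frac1{8K}$-hard instance with $P$ pairs, one obtains a $\frac1{16K}$-hard instance in which all pairs of a robot have the same release time. The numbers of tasks and robots are multiplied by $(16K)^P$. Capacities and list sizes are unchanged.*

*Proof.* Number the pairs so that their release times satisfy $s_1\le\dots\le s_P$, and put $s_0=1$ and $s_{P+1}=h+1$. Let $B=16K$, and index the copies by $z\in[B]^P$, with addition modulo $B$. If pair $p$ is $(m,i)$, put robot $(i,z+e_p)$ on the list of task $(m,z)$.

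Define a procedure $\mathrm{Run}(k;z_{k+1},\dots,z_P)$ with two parts.

1. If $k\ge1$, call $\mathrm{Run}(k-1;a,z_{k+1},\dots,z_P)$ for $a=1,\dots,B$ in turn.
2. Advance all copies with this suffix together through the clock values $s_k,\dots,s_{k+1}-1$.

Execute $\mathrm{Run}(P)$, and release robot $(i,z)$ at step $\tau(z,1)$. The recursion has two properties.

- If one of the copies $z$ and $z+e_p$ has clock at least $s_p$, then their clocks are equal. Indeed, such values are reached only in calls with $k\ge p$.
- If $1\le s<s_p$ and $z_p<B$, then copy $z+e_p$ has not started at step $\tau(z,s)$.

Let each copy follow the reference assignment for its own clock. By the first property, robot $(i,z)$ receives tasks only from copies whose clock equals that of $z$. It is then released, and it receives at most one copy of each task that the reference assignment gives to $i$. So these assignments are feasible.

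Now take a $\frac1{16K}$-schedule of the new instance. By the first property, all pairs of robot $(i,z)$ that correspond to pairs released by time $s$ are evaluated at the same step $\tau(z,s)$. The average therefore satisfies the load bounds. By the second property, an unreleased pair has average share at most $\frac1{16K}+\frac1B=\frac1{8K}$. Hence the average is a $\frac1{8K}$-schedule, and the new instance is hard. ∎

**Lemma B.3.** *Consider a $\frac1{16K}$-hard instance with $N_1$ robots of capacity at most $n$, in which all pairs of a robot have the same release time. It yields an always feasible instance without releases, in which loads at most $\alpha g_i$ force movement at least $(K-1)/2$ per task. The number of tasks is multiplied by $B_1^{N_1}$, where $B_1=\lceil16K\alpha n\rceil$. List sizes are unchanged.*

*Proof.* Number the robots so that their release times satisfy $r_1\le\dots\le r_{N_1}$, and put $r_0=1$ and $r_{N_1+1}=h+1$. Index the copies by $z\in[B_1]^{N_1}$. Copies that differ only in coordinate $i$ share one copy of robot $i$, of capacity $g_i$.

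Define $\mathrm{Run}'(k;z_1,\dots,z_k)$ with two parts.

1. Advance all copies with this prefix together through the clock values $r_k,\dots,r_{k+1}-1$.
2. If $k<N_1$, call $\mathrm{Run}'(k+1;z_1,\dots,z_k,a)$ for $a=1,\dots,B_1$ in turn.

Execute $\mathrm{Run}'(0)$. The $B_1$ copies that share a copy of robot $i$ advance together up to clock $r_i-1$. They then run to clock $h$ one after another. At any step, at most one of them has clock in $[r_i,h-1]$. The reference assignments of the copies are therefore jointly feasible.

Take a schedule with loads at most $\alpha g_i$. Each copy separately obeys these bounds, so the average does too. For $s<r_i$, the $B_1$ copies that share robot $i$ are evaluated at the same step. The average load of $i$ is then at most $\alpha g_i/B_1\le\frac1{16K}$. Hence the average is a $\frac1{16K}$-schedule, and the movement bound follows. ∎

### B. Proof of Theorem IV.1

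Apply Lemmas B.1, B.2 and B.3 in turn, with $P=Kn$ and $N_1=K(16K)^{Kn}$. The final instance has lists of size $K$, and its total number of tasks is

$$M_K=n\,(16K)^{Kn}\,B_1^{N_1}.$$

Since $n=C^K$, we have $\Lambda(M_K)=O(K\log C)$. For large $M$ we can therefore choose $K=\Theta(\Lambda(M)/\log_2(2\alpha))$ with $M_K\le M$.

Split each time step into single updates, with departures before arrivals. Every intermediate task set is contained in a feasible one, so Assumption II.2 holds. There are $T=2M_K$ updates, and every schedule with loads at most $\alpha g_i$ has movement at least $(K-1)T/4$. ∎
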